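# Semigraphoids and Graphoids are Exact When at Most One Variable Plays Three Roles

Claude

*Autonomous unpublished manuscript*

## Abstract

A variable can play three roles in a CI-statement (CI = conditional independence): it can stand on one of the two independent sides, be conditioned on, or be absent. We consider arbitrarily long lists of CI-statements in which at most one variable plays all three roles. The semigraphoid closure of such a list is shown to be a stochastic CI-model, and its graphoid closure the CI-model of a strictly positive measure. Both assertions fail if two such variables are allowed. The completeness theorems for couples of statements, for marginal statements and for saturated statements are special cases. In addition, graphoids turn out to be two-antecedental approximations of strictly positive CI-models. The proof also yields a polynomial-time test of probabilistic implication for these lists.

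## 1 INTRODUCTION

Probabilistic reasoning relies on deducing new conditional independences from known ones, usually by the semigraphoid rules or, for strictly positive measures, by the graphoid rules. Pearl (1988) conjectured that these rules are complete. However, no finite system of rules is complete (Studený 1992), and the implication problem for discrete measures is undecidable (Li 2022; Kühne and Yashfe 2022). It is therefore useful to know for which lists of antecedents the rules do suffice.

Several such classes are known. The semigraphoid rules are complete for marginal statements (Geiger, Paz and Pearl 1991) and for saturated statements, which involve all variables (Malvestuto 1992; Geiger and Pearl 1993). For extensions to arbitrary consequents see (Gyssens, Niepert and Van Gucht 2014) and (Kenig 2023). The rules are also complete for the recursive basis of a Bayesian net (Geiger, Verma and Pearl 1990). A result of a different appearance is due to Studený (1994, 1997): the semigraphoid closure of any *two* statements is a stochastic CI-model. His proof uses ten special measures and excludes about sixty configurations. Matúš (2004) showed that these closures are linearly representable, and Boege (2021) proved a Gaussian analogue for two elementary statements. Graphoid closures were studied syntactically by Baioletti, Busanello and Vantaggi (2009).

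We ask which property of a couple of statements is responsible for Studený's theorem, and whether long lists can have it too. The answer is that *two statements cannot give one variable three different roles*. Marginal lists share this property because they never condition, and saturated lists because they never omit a variable. We prove that the property is sufficient for lists of any length, that one exceptional variable can be tolerated, and that two cannot. The same holds for graphoids and strictly positive measures, where we know of no earlier proof even for couples.

Some ingredients are borrowed. Parity measures were used for marginal statements by Geiger, Paz and Pearl (1991). The partitions below are versions of the dependency basis of database theory (Beeri 1980), and the duality is that of Matúš (1992). All facts needed are proved here.

## 2 BASIC DEFINITIONS AND FACTS

Let $N$ be a finite set of variables. Juxtaposition of sets denotes union, a variable is identified with its singleton, and $\subset$ allows equality. The set $T(N)$ consists of triplets $\langle A,B|C\rangle$ of pairwise disjoint subsets of $N$ with $A,B\neq\emptyset$. A triplet is *elementary* if $A$ and $B$ are singletons.

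<u>Definition 1</u> (CI-model, witness)
A *measure* is the distribution of a random vector $\xi=(\xi_n)_{n\in N}$ with finite sample spaces. The triplet $\langle A,B|C\rangle$ is *valid* if $\xi_A$ and $\xi_B$ are conditionally independent given $\xi_C$. The valid triplets form the *CI-model induced* by the measure.

A measure is *positive* if every configuration has nonzero probability. It is *linear* if each $\xi_n$ takes values in some $\mathbb F_2^{d_n}$ and $\xi$ is uniform on a linear subspace.

Given $M\subset T(N)$, a *witness* against a triplet $t$ is a measure for which all elements of $M$ are valid and $t$ is not.

<u>Definition 2</u> (semigraphoid, graphoid)
For $\Sigma\subset T(N)$ write $A\perp B|C$ if $\langle A,B|C\rangle\in\Sigma$ or one of $A,B$ is empty. The set $\Sigma$ is a *semigraphoid* if $\perp$ is symmetric and
$$A\perp BD|C\iff [\,A\perp D|C\ \ \&\ \ A\perp B|CD\,].$$
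The implication from right to left is *contraction*. A semigraphoid is a *graphoid* if it also satisfies *intersection*:
$$[\,A\perp B|CD\ \ \&\ \ A\perp D|BC\,]\Rightarrow A\perp BD|C.$$
The semigraphoid (graphoid) *closure* of $M$ is the least semigraphoid (graphoid) containing $M$.

Every measure induces a semigraphoid and every positive measure a graphoid (Pearl 1988). Symmetry and the implications from left to right will be used without comment. We often need the following consequence of contraction:
$$[\,X\perp Y|R\ \ \&\ \ X\perp w|RY\,]\ \Rightarrow\ X\perp Y|Rw. \tag{1}$$

<u>Definition 3</u> (roles)
In $\langle A,B|C\rangle$ the variables of $AB$ are *active*, those of $C$ are *conditioned*, and the others are *absent*. A variable is *versatile* in $M\subset T(N)$ if it is active in some element of $M$, conditioned in another and absent from a third.

<u>Lemma 1</u>
Let $\Sigma$ be the semigraphoid (resp. graphoid) closure of $M$. If there is a linear (resp. positive) witness against every elementary $t\notin\Sigma$, then $\Sigma$ is induced by a linear (resp. positive) measure.

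*Proof:* A semigraphoid contains $\langle x_1\dots x_k,\,y_1\dots y_l|Z\rangle$ iff it contains all the triplets
$$\langle x_i,y_j|Zx_1\dots x_{i-1}y_1\dots y_{j-1}\rangle .$$
So every triplet outside $\Sigma$ has a witness. Take the witnesses independently and join their components variable by variable. The result is linear (resp. positive), and it induces the intersection of their CI-models, which is $\Sigma$. □

The *dual* of $t=\langle A,B|C\rangle$ is $t^*=\langle A,B|N\setminus ABC\rangle$.

<u>Lemma 2</u>
Duality commutes with the semigraphoid closure. A triplet $t$ is valid for the uniform measure on a subspace $L$ iff $t^*$ is valid for the uniform measure on $L^\perp$.

*Proof:* Duality turns the equivalence in Definition 2 into the same equivalence with $B$ and $D$ exchanged. This gives the first claim.

Let $h(S)$ be the dimension of the projection of $L$ to the coordinates in $S$. Then $t$ is valid iff $h(AC)+h(BC)=h(ABC)+h(C)$. The corresponding function for $L^\perp$ is $\sum_{n\in S}d_n-h(N)+h(N\setminus S)$, and substitution gives the second claim. □

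<u>Definition 4</u> (part)
Fix a semigraphoid and disjoint sets $G,C$. A set $D\subset G$ is a *part of $G$ given $C$* if $D\perp G\setminus D|C$.

<u>Lemma 3</u>
a) The parts of $G$ given $C$ are closed under complement, intersection and union. In particular, the minimal nonempty parts partition $G$.
b) Let $D$ be a part, $A\subset D$ and $C\subset R\subset C(G\setminus D)$. If $A\perp D\setminus A|R$, then $A$ is a part.

*Proof:* a) For parts $D,D'$, apply contraction to $D\cap D'\perp D\setminus D'|C$ and $D\cap D'\perp G\setminus D|C(D\setminus D')$. Complements are parts by symmetry.

b) As $D$ is a part, $A\perp R\setminus C|C$, so contraction gives $A\perp D\setminus A|C$. Contract this with $A\perp G\setminus D|C(D\setminus A)$. □

<u>Lemma 4</u>
Let $R,T$ be disjoint and $C\subset R$. Partition $R\setminus C$ into parts $D$ given $C$, and $T$ into parts $P$ given $R$. Colour these sets with two colours so that $P\perp D|R\setminus D$ whenever $P$ and $D$ differ in colour. If $D_i$ and $P_i$ denote the respective unions of sets of colour $i$, then $D_1P_1\perp D_2P_2|C$.

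*Proof:* Fix $P$ of colour 1. By contraction, each $D$ of colour 2 is a part of $(R\setminus C)P$ given $C$. Hence so is $D_2$, and $P\perp D_2|CD_1$. Contraction with $P\perp T\setminus P|R$ shows that $P$ is a part of $TD_2$ given $CD_1$. Taking the union over $P$, we get
$$P_1\perp D_2P_2|CD_1 .$$
Exchanging the colours yields $D_1\perp P_2|CD_2$. Together with $D_1\perp D_2|C$ this gives $D_1\perp D_2P_2|C$. One more contraction finishes the proof. □

## 3 MAIN RESULTS

Throughout this section $M\subset T(N)$ is given and $t=\langle x,y|Z\rangle$ is elementary. We begin by disposing of variables that are never active.

<u>Lemma 5</u>
Let $M=M_1\cup M_2$, where a variable $g$ is absent from all elements of $M_1$ and conditioned in all elements of $M_2$. If there are linear (resp. positive) witnesses against $t$ for $M_1$ and for $M_2$, then there is one for $M$.

*Proof:* Suppose $g\notin xyZ$, and take a witness $\xi$ for $M_1$. It suffices to replace $\xi_g$ by a variable given which all the other components are mutually independent. In the linear case, use a copy of $\xi_{N\setminus g}$.

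In the positive case, let $p$ be the distribution of $\xi_{N\setminus g}$. Let $K$ be the Markov kernel that resamples each coordinate uniformly with probability $\varepsilon$, independently of the other coordinates. For small $\varepsilon>0$, the vector $q=pK^{-1}$ is a positive distribution. Draw $\xi_g$ from $q$, and the other components from $K(\xi_g,\cdot)$.

Suppose $g\in xyZ$, and take a witness $\xi$ for $M_2$. Regard the sample spaces as abelian groups, namely $\mathbb F_2^{d_n}$ in the linear case. Let $\kappa=(\kappa_n)_{n\ne g}$ be uniform and independent of $\xi$, and put
$$\xi'_n=\xi_n+\kappa_n\quad(n\neq g),\qquad \xi'_g=(\xi_g,\kappa).$$
This preserves linearity and positivity. The vector $\xi'_{N\setminus g}$ is uniform, so $M_1$ is valid. Given $\kappa$, the vector $\xi'$ is a relabelling of $\xi$, so $M_2$ is valid. If $t$ were valid for $\xi'$, it would remain so given $\kappa$, and it would be valid for $\xi$. □

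In Lemmas 6–8 we assume that $N$ is the disjoint union of $U$, $W$ and $\{w\}$, and that, with $V=Ww$,
$$C\subset V\quad\text{and}\quad W\subset ABC\qquad\text{for all }\langle A,B|C\rangle\in M. \tag{2}$$
Thus variables of $U$ are never conditioned, variables of $W$ are never absent, and $w$ is unrestricted. Put $T=xyZ\cap U$. By symmetry we may assume $y\ne w$.

A triplet $\langle A,B|C\rangle$ *breaks* a set $Q$ if $Q\subset ABC$ and $Q$ meets both $A$ and $B$. It *splits* $Q$ if, moreover, $Q\subset AB$. It *separates* two sets if one lies in $A$ and the other in $B$.

We treat semigraphoids first. In Definition 5 and Lemmas 6 and 7, the symbol $\perp$ refers to the semigraphoid closure $\Sigma$ of $M$, and we suppose $w\in xyZ$. An element $\langle A,B|C\rangle$ of $M$ has the *upper trace* $\langle A\setminus w,B\setminus w|C\cup w\rangle$ if $w\in ABC$. It has the *lower trace* $\langle A\setminus w,B\setminus w|C\rangle$ if $w\notin C$. All traces hold in $\Sigma$.

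<u>Definition 5</u> (chart)
A *chart* consists of:

- a partition of $V\setminus Z$ into parts given $V\cap Z$, called *blocks* $D$;
- a partition of $T$ into parts given $V$, called *packets* $P$;
- for each block $D$, a partition of $D\setminus w$ into parts given $W\setminus D$, called *cells* $E$;
- a set of *recorded* elements of $\Sigma$, of the forms $P\perp D|V\setminus D$, $\;P\perp E|W\setminus E$ and $P\perp w|W$.

A packet $P$ is *plain* if $P\perp w|W$ is recorded, and *keyed* otherwise. The chart is *final* if it satisfies the following conditions.

- **(F1)** No upper trace splits a block or a packet. If one separates $P$ from $D$, then $P\perp D|V\setminus D$ is recorded.
- **(F2)** No lower trace splits a cell or a plain packet. If one separates $P$ from $E$, then $P\perp E|W\setminus E$ is recorded.
- **(F3)** A packet separated from $w$ by an element of $M$ is plain. A cell separated from $w$ by an element of $M$ is a whole block.
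- **(F4)** If $P$ is plain and $P\perp E|W\setminus E$ is recorded for all cells $E$ of $D$, then $P\perp D|V\setminus D$ is recorded.

<u>Lemma 6</u>
A final chart exists and can be found in time polynomial in $|N|$ and $|M|$.

*Proof:* Start with trivial partitions and no records. We show that every violation of (F1)–(F4) allows us to refine a partition or to add a record.

The records demanded in (F1)–(F3) follow directly from the triplet concerned, by (2). A split of a block, a packet or a cell that is forbidden in (F1) or (F2) gives, respectively,
$$D'\perp D\setminus D'|V\setminus D,\qquad P'\perp P\setminus P'|V,\qquad E'\perp E\setminus E'|W\setminus E$$
for a nonempty proper subset $D'$, $P'$ or $E'$. For a plain packet split by a lower trace, this uses (1). In each case Lemma 3 permits a refinement.

Suppose a cell $E\neq D$ of the block $D$ is separated from $w$, so that $E\perp w|W\setminus E$. Contraction with $E\perp D\setminus Ew|W\setminus D$ gives $E\perp (D\cup w)\setminus E|W\setminus D$, and therefore $E\perp D\setminus E|V\setminus D$. By Lemma 3, the block $D$ can be refined.

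Under the hypothesis of (F4), contraction makes each cell of $D$ a part of $(D\setminus w)P$ given $W\setminus D$. Hence $P\perp D\setminus w|W\setminus D$. Contraction with $P\perp w|W$ leads to $P\perp D|V\setminus D$, which can be recorded.

After any refinement, erase all records. After refining a block or a packet, also return to trivial partitions into cells. The triple (number of blocks and packets, number of cells, number of records) increases lexicographically at each step. So there are $O(|N|^4)$ steps, each taking polynomial time. □

<u>Lemma 7</u>
Given a final chart, form the bipartite graph in which a packet $P$ and a block $D$ are adjacent unless $P\perp D|V\setminus D$ is recorded. If the nodes containing $x$ and $y$ lie in different components, then $t\in\Sigma$. Otherwise there is a linear witness against $t$.

*Proof:* The first claim follows from Lemma 4. For the second, take a simple path from the node of $x$ to the node of $y$, and call its nodes *live*.

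*The measure.* If $w=x$, regard $\{w\}$ as an extra cell of its block. For neighbours $P,D$ on the path, choose a cell $E(P,D)$ of $D$. If $P$ is keyed, the choice is arbitrary. If $P$ is plain, use (F4) to choose a cell $E\subset W$ for which $P\perp E|W\setminus E$ is not recorded.

Take independent fair bits $\delta_E$ for the cells of live blocks and $\kappa_P$ for the live keyed packets. Put $\kappa_P=0$ for plain packets. With sums modulo 2, define $\xi$ as follows.

- If $n\ne w$ lies in a cell $E$ of a live block, then $\xi_n=\delta_E$.
- For a live packet $P$, the vector $\xi_P\in\mathbb F_2^P$ is chosen uniformly, using fresh *private* bits, subject to
$$\sum_{n\in P}\xi_n=\kappa_P+\sum_D\delta_{E(P,D)}.$$
Here $D$ runs over the neighbours of $P$ on the path.
- The variable $\xi_w$ lists all $\kappa_P$ and all sums $\delta_E+\delta_{E'}$ for distinct cells of the same live block. If $w=x$, it also lists $\delta_{\{w\}}$.
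- All other components are constant.

This measure is linear. A proper subset of a live packet carries fair bits that are independent of each other, of all $\delta$ and $\kappa$, and of the other packets. We call such bits *noise*.

*The triplet $t$ fails.* Suppose $\xi_{xZ}$ is known. It includes $\xi_w$, so all $\kappa_P$ are known, and one bit $\delta_E$ of a live block determines the others. Every packet not containing $y$ lies in $xZ$. Following the path from $x$, we therefore determine the bits of all live blocks, and finally $\xi_y$.

On the other hand, flip all bits $\delta_E$, and also flip $\xi_x$ if $x\in U$ and $\xi_y$ if $y\in U$. This preserves all packet equations and $\xi_Z$, and it changes $\xi_y$. Thus $\xi_y$ is a function of $\xi_{xZ}$ but not of $\xi_Z$, so $t$ is not valid.

*Upper traces are valid.* Let $\langle A,B|C\rangle$ be an upper trace. Packets not contained in $AB$ contribute only noise. Given $\xi_C$, all $\kappa_P$ and the bits of blocks meeting $C$ are fixed. Each remaining live block has one free bit, and these bits are independent. By (F1), each such block and each packet contained in $AB$ lies in $A$ or in $B$, and no packet is adjacent to a block on the opposite side. Hence $\xi_A$ and $\xi_B$ depend on disjoint sets of independent bits.

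*Lower traces are valid.* Now $w\notin ABC$. A keyed packet behaves as noise, because $\kappa_P$ occurs elsewhere only in $\xi_w$. Given $\xi_C$, the bits of cells meeting $C$ are fixed. By (F2), every other cell in $W$, and every plain packet contained in $AB$, lies in $A$ or in $B$. By the choice of $E(P,D)$, a plain packet uses no cell on the opposite side. We conclude as before.

*All elements of $M$ are valid.* An element in which $w$ is not active equals one of its traces. So let $\langle A,B|C\rangle\in M$ with $w\in A$. Its upper trace is valid, so by contraction it suffices to verify $\langle w,B|C\rangle$.

A live packet $P\subset B$ is plain by (F3). By (F2), every cell in $W$ that meets $B$, or that is used by such a packet, either meets $C$ or lies in $B$. By (F3), a cell lying in $B$ is a whole block, so its bit occurs in neither $\xi_w$ nor $\xi_C$. Thus $\xi_B$ is a function of $\xi_C$, of the bits of these cells, of the private bits of packets contained in $B$, and of noise. Apart from $\xi_C$, these arguments are jointly independent of $(\xi_w,\xi_C)$. This proves $\langle w,B|C\rangle$. □

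Positive measures need a separate construction. Lemma 2 is not available for them, so the case $w\notin xyZ$ must be handled directly.

<u>Lemma 8</u>
Assume (2). If $t$ is not in the graphoid closure of $M$, then there is a positive witness against $t$.

*Proof:* Now $\perp$ refers to the graphoid closure. Put $V'=V$ if $w\in xyZ$, and $V'=W$ otherwise. *Packets* are now the minimal nonempty parts of $T$ given $V'$.

Form a graph whose nodes are the packets and the variables of $V'\setminus Z$. A variable $a$ is adjacent to another node $X$ unless $X\perp a|V'\setminus Xa$. Two packets are never adjacent.

Suppose the nodes containing $x$ and $y$ lie in different components. Give the component of $x$ colour 1 and the rest colour 2. Let $D_i$ be the set of variable nodes of colour $i$. Repeated intersection gives $D_1\perp D_2|V'\cap Z$, and $P\perp D_i|V'\setminus D_i$ for each packet $P$ of the other colour. Lemma 4 then yields $x\perp y|Z$, contrary to the assumption.

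So there is a simple path from the node of $x$ to the node of $y$. Its *links* are the following sets of variables:

- each edge $\{a,b\}$ of the path joining two variables;
- each packet $P$ on the path, together with its neighbours on the path.

Consecutive links share one variable, which lies in $W\setminus xyZ$. There are no other overlaps, and all other variables of the links lie in $xyZ$.

The *critical pairs* of a link $\{a,b\}$ are $(a,b)$ and $(b,a)$. Those of a link with packet $P$ are $(P,a)$ for its neighbours $a$ on the path, and $(P',P\setminus P')$ for $\emptyset\ne P'\subsetneq P$. By adjacency and Lemma 3b,
$$X\perp Y|V'\setminus XY\quad\text{fails for every critical pair }(X,Y). \tag{3}$$
An element of $M$ that breaks a link separates one of its critical pairs. It then gives $X\perp Y|V\setminus XY$ if it involves $w$, and $X\perp Y|W\setminus XY$ if it omits $w$.

Call a set *unbroken* if no element of $M$ breaks it. A triplet $\langle A,B|C\rangle\in M$ is valid whenever the marginal on $ABC$ is a product of factors, each depending on an unbroken subset of $ABC$. All variables except $w$ will take values $\pm1$, and we write $\chi_Q=\prod_{n\in Q\setminus w}\xi_n$.

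*Case 1: $w\in xyZ$.* By (3), no element involving $w$ breaks a link. Call a link $Q$ *keyed* if $w\in Q$ or some element omitting $w$ breaks it. All other links are unbroken.

We claim that $Q\cup w$ is unbroken for keyed $Q$. This is clear if $w\in Q$. Otherwise, an element breaking $Qw$ does not break $Q$, so we may write it as $\langle A,B|C\rangle$ with $w\in A$, $Q\subset BC$ and $Q\cap B\neq\emptyset$. As $Q$ is keyed, some critical pair satisfies $X\perp Y|W\setminus XY$. We may assume $X\subset B$: this is automatic for a packet link, and for an edge we order the pair suitably. Then $X\perp w|(W\cup Y)\setminus X$. By (1) we get $X\perp Y|V\setminus XY$, contradicting (3).

Let $\xi_w$ consist of one sign $\kappa_Q$ for each keyed link, and put $\kappa_Q=1$ for the other links. Take the positive measure proportional to
$$\prod_Q\left(1+\tfrac12\kappa_Q\chi_Q\right).$$
Only variables in $Uw$ can be absent from an element of $M$. Each variable of $U$, and each sign of $\xi_w$, occurs in at most one factor, and summing it out removes that factor. The remaining factors depend on unbroken sets. Hence $M$ is valid.

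*Case 2: $w\notin xyZ$.* By (3), no element omitting $w$ breaks a link. We claim that every broken link $Q$ has a partition $R_1,\dots,R_k$ such that all the sets $R_iw$ are unbroken.

First, for any critical pair,
$$X\perp Y|V\setminus XY\quad\text{implies that}\quad X\perp w|W\setminus X\ \text{ fails}. \tag{4}$$
Indeed, the two statements together would contradict (3). This follows by intersection if $Y\subset W$, and by contraction if $Y\subset U$.

For a broken edge $\{a,b\}$, statement (4) shows that $\{a,w\}$ and $\{b,w\}$ are unbroken.

For a broken link with packet $P$, let $P_1,\dots,P_l$ be the minimal nonempty parts of $P$ given $V$. None of them satisfies $P_i\perp w|W$. For $l\ge2$, apply (4) to $(P_i,P\setminus P_i)$. For $l=1$, the critical pair separated by the breaking element has the form $(P,a)$, and (4) applies to it.

Consider a neighbour $a$ of $P$ on the path. If $P_i\perp a|V\setminus a$ fails for some $i$, attach $a$ to one such $P_i$. Otherwise contraction makes every $P_i$ a part of $Pa$ given $V\setminus a$, so $P\perp a|V\setminus a$. In this case $a\perp w|W\setminus a$ would contradict (3), by contraction. So $\{a,w\}$ is unbroken, and we let $\{a\}$ be a class of the partition.

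The other classes are the sets $P_i$ with their attached neighbours. An element of $M$ involving $w$ cannot split $P_i$, by Lemma 3b. Nor can it separate $P_i$ from $w$ or from an attached neighbour. This proves the claim.

For each broken link let $\xi_w$ have a component $(\lambda_1,\dots,\lambda_k)$, ranging over the sign vectors with product 1. Take the positive measure proportional to the product of the factors
$$1+\tfrac12\chi_Q\quad(Q\text{ unbroken}),\qquad \prod_{i=1}^k\left(1+\tfrac12\lambda_i\chi_{R_i}\right)\quad(Q\text{ broken}).$$
Elements of $M$ involving $w$ are valid as in Case 1. Summing out $\xi_w$ turns the factor of a broken link into a multiple of $1+2^{-k}\chi_Q$. Elements omitting $w$ break no link, so they are valid too.

*The triplet $t$ fails.* In both cases we now have one factor per link. Expand their product and sum out the variables shared by consecutive links. Only the constant term and the product over all links survive. So the marginal on $xyZ$ is proportional to
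$$1+\varepsilon f_1(\xi_x)f_2(\xi_y)f_3(\xi_Z),$$
where $0<\varepsilon<1$, the functions $f_i$ take values $\pm1$, and $f_1,f_2$ are nonconstant. Hence $t$ is not valid. □

The lemmas combine to give the main result.

**THEOREM**
Suppose that at most one variable is versatile in $M\subset T(N)$.
a) The semigraphoid closure of $M$ is the CI-model induced by a linear measure.
b) The graphoid closure of $M$ is the CI-model induced by a positive measure.

*Proof:* By Lemma 1 it suffices to find a witness of the required kind against each elementary $t$ outside the closure. We use induction on $|M|$.

Suppose some variable is never active, but is conditioned in one element and absent from another. It divides $M$ into two proper subsets as in Lemma 5. Each has at most one versatile variable, and neither has $t$ in its closure. The induction hypothesis and Lemma 5 give the witness.

Otherwise, every non-versatile variable is never conditioned or never absent. Let $w$ be the versatile variable, or any variable if there is none. Let $U$ consist of the other variables that are never conditioned, and let $W=N\setminus Uw$. Then (2) holds, and Lemma 8 proves b).

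Lemmas 6 and 7 prove a) when $w\in xyZ$. When $w\notin xyZ$, the variable $w$ is conditioned in $t^*$, and $M^*$ satisfies (2) with $U$ and $W$ exchanged. By Lemma 2, $t^*$ lies outside the closure of $M^*$, and a linear witness against it yields one against $t$. □

A couple of triplets has no versatile variable. So part a) contains Studený's theorem, and part b) gives its counterpart for graphoids.

<u>Corollary 1</u>
The graphoid closure of any two CI-statements is induced by a positive measure. Every inference rule with at most two antecedents that is sound for positive measures is derivable from the graphoid rules.

<u>Corollary 2</u>
If $M$ has at most one versatile variable, one can decide in time polynomial in $|N|$ and $|M|$ whether a given triplet is valid for all measures for which $M$ is valid.

*Proof:* As in Lemma 1, it suffices to test at most $|N|^2$ elementary triplets. Divide $M$ as in the proof of the Theorem until at most $|M|$ subsets remain, each satisfying (2) for its own $U,W,w$. By that proof, an elementary triplet is implied iff it lies in the semigraphoid closure of one of the subsets. Lemmas 6 and 7 decide this, after dualizing if necessary. □

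Finally, the bound in the Theorem cannot be raised.

<u>Example</u>
Let
$$M=\{\langle a,b|\emptyset\rangle,\ \langle a,b|c\rangle,\ \langle a,b|d\rangle,\ \langle c,d|ab\rangle\}.$$
Only $c$ and $d$ are versatile. These four triplets and their symmetric images form a graphoid: all are elementary, and the first component of each determines the second, so no rule produces anything new. However, every measure $p$ for which $M$ is valid satisfies
$$p(abcd)=\frac{p(abc)\,p(abd)}{p(ab)}=\frac{p(ac)\,p(ad)}{p(a)}\cdot\frac{p(bc)\,p(bd)}{p(b)\,p(c)\,p(d)}$$
wherever the four one-dimensional marginals are nonzero, and it vanishes elsewhere. Thus $\langle a,b|cd\rangle$ is valid, and neither closure of $M$ is induced by any measure. This implication is known as rule (I:13) of (Studený 2021).

## 4 CONCLUSION

The completeness of the semigraphoid rules for two antecedents is an instance of a fact that places no limit on the number of antecedents. Every sound inference that goes beyond these rules needs at least two versatile variables among its antecedents. The same is true of the graphoid rules and positive measures.

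The condition can be checked by inspection, and it admits lists not covered by the earlier theorems. One example is an arbitrary mixture of marginal statements and statements conditioned on one fixed variable. Another is any list in which every two elements satisfy the hypothesis of Lemma 3 in (Studený 1994), namely that each involves all conditioned variables of the other.

The condition is not necessary, as recursive bases of Bayesian nets show. We do not know whether probabilistic implication is decidable for lists with two versatile variables, or with any larger fixed number of them.
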